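# Bounding Mixture Entropy with One-Sided Divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** The entropy of a mixture can be bounded using only pairwise distances between its components. The Kullback–Leibler (KL) divergence gives an upper bound, and the Chernoff divergences give lower bounds. We ask which $f$-divergences are the best choices for this purpose, and find them by cutting the KL divergence in two. The part contributed by the region where the first density is larger already gives an upper bound, and the remaining part gives a lower bound. Both bounds hold for every finite mixture. We prove that each part is the unique optimal $f$-divergence for its bound when divergences are compared by their symmetrizations. For symmetric location families, no symmetric distance of any kind can improve the new lower bound by more than 0.37 nats, while the Bhattacharyya bound can fall arbitrarily far below it. For strongly overlapping components, the earlier bounds miss the mutual information by a factor of two on each side, whereas the new bounds become exact. We give closed forms for Gaussians with a common covariance.

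## I. Introduction

A mixture distribution is a weighted average of component densities. Its entropy appears in density estimation, in representation learning, and in the information rate of a channel with finitely many inputs. This entropy is rarely available in closed form, even for simple components.

Several analytic bounds are in use. Huber et al. [1] bound the entropy of a Gaussian mixture using overlap integrals, and Lee [2] calibrates these integrals into an approximation for more general mixtures. Nielsen and Sun [3] give certified bounds in one dimension. Melbourne et al. [4] use total variation distances between a component and the rest of the mixture, and Furuya et al. [5] analyze well-separated Gaussians.

Kolchinsky and Tracey [6], building on [7, 8], introduced a family of estimators indexed by a pairwise distance. They showed that the KL divergence gives an upper bound and that each Chernoff divergence gives a lower bound. Related bounds have been applied to neural coding [9] and classification [10], again with KL and Chernoff divergences. Whether these bounds are optimal in any class was left open in [6]. They do have a visible weakness. When the components overlap strongly, the KL bound reports twice the mutual information between sample and component, and the best Chernoff bound reports half of it.

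In this paper, we ask which $f$-divergence is the best distance on each side. The two answers are complementary pieces of the KL divergence, and both are integrals over the region where one component exceeds the other. They yield an upper bound that is never worse than the KL bound, and a family of lower bounds that improves on the Chernoff bounds member by member. The main step is a pair of inequalities for finitely supported distributions on the real line.

Section II fixes notation. Section III derives the bounds and proves their optimality. Sections IV and V treat Gaussian mixtures and mutual information, and Section VI gives numerical values. The two one-dimensional inequalities and the uniqueness argument are proved in the appendices.

## II. Background and Definitions

Let $X$ have density $p_X=\sum_{i=1}^N c_ip_i$ on $\mathbb R^d$, where the weights $c_i$ are positive and the components have finite entropy. Let $C$ be the component label, and let $\mathrm E_i$ denote expectation under $p_i$. Then $H(X)=H(X|C)+I$, where

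$$I:=I(X;C)=\sum_i c_i\,\mathrm E_i\ln\frac{p_i}{p_X}.$$

A *distance* is any function $D(p\|q)\in[0,\infty]$ with $D(p\|p)=0$. The estimator of [6] is

$$\hat H_D:=H(X|C)+\hat I_D,\qquad \hat I_D:=-\sum_i c_i\ln\sum_j c_j\,e^{-D(p_i\|p_j)}. \tag{1}$$

It is nondecreasing in $D$, and it moves by at most $\delta$ if every distance moves by at most $\delta$.

We call $D$ an *upper distance* if $\hat H_D\ge H(X)$ for every finite mixture, and a *lower distance* if $\hat H_D\le H(X)$ for every finite mixture. By [6], KL is an upper distance, and

$$C_\alpha(p\|q):=-\ln\int p^\alpha q^{1-\alpha},\qquad 0<\alpha<1,$$

is a lower distance. The case $\alpha=1/2$ is the Bhattacharyya distance, BD.

An *$f$-divergence* is a functional $F(p\|q)=\int\phi(p,q)$ with $\phi(a,b)=b\,f(a/b)$. Here $f:(0,\infty)\to\mathbb R$ is convex, $f(1)=0$, and $\phi$ is extended to zero arguments by limits. Subtracting a supporting line from $f$ does not change $F$, so we take $\phi\ge0$. We write

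$$\bar F(p,q):=\tfrac12\big[F(p\|q)+F(q\|p)\big].$$

Each Chernoff divergence has the form $-\ln(1-F)$ for an $f$-divergence $F\le1$.

A *symmetric location family* consists of translates $p_i(x)=b(x-\mu_i)$ of an even density $b$. As observed in [6], the reflection $x\mapsto\mu_i+\mu_j-x$ exchanges $p_i$ and $p_j$. Hence $F=\bar F$ on such a family, for every $f$-divergence $F$.

## III. Estimators Based on One-Sided Divergences

### A. Overview

Let $k(a,b):=a\ln(a/b)-a+b\ge0$, so that $\mathrm{KL}(p\|q)=\int k(p,q)$. Define

$$A(p\|q):=\int_{p>q}k(p,q),\qquad B(p\|q):=\int_{p>q}k(q,p). \tag{2}$$

These are $f$-divergences. Their generators vanish for $t\le1$, and for $t>1$ they equal $t\ln t-t+1$ and $t-1-\ln t$, respectively. They satisfy $0\le B\le1$ and

$$\mathrm{KL}(p\|q)=A(p\|q)+B(q\|p). \tag{3}$$

The decomposition itself is known. Its two terms are those of the integral representation of KL by hockey-stick divergences [11].

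Put $L:=-\ln(1-B)$. We show that, **for every finite mixture,**

$$\boxed{\;\hat H_L\le H(X)\le\hat H_A.\;} \tag{4}$$

The proof uses two functions:

$$\lambda(v):=\begin{cases}e^v,&v\le0,\\ 1+v,&v\ge0,\end{cases}\qquad\quad \kappa(v):=\begin{cases}e^v,&v\le0,\\ \exp(1-e^{-v}),&v\ge0.\end{cases}$$

Appendices A and B prove that, for every probability vector $\rho$ and all real $u_1,\dots,u_n$,

$$\sum_i\rho_i\ln\sum_j\rho_j\,\lambda(u_i-u_j)\ge0, \tag{5}$$

$$\sum_i\rho_i\ln\sum_j\rho_j\,\kappa(u_i-u_j)\le0. \tag{6}$$

We apply these at each point $x$ with $p_X(x)>0$ to the posterior $\rho_j=c_jp_j(x)/p_X(x)$, omitting indices with $\rho_j=0$. Each derivation then ends with the same Jensen step as in [6–8].

Keeping only one sign of a difference is familiar from the symmetrized logarithmic Sobolev inequalities of [12]. To our knowledge, Equations (5) and (6) are new.

### B. Lower Bound

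We prove a slightly more general statement. Fix $\alpha\in(0,1]$ and define

$$L_\alpha(p\|q):=-\ln\int_{p,q>0}q\,\lambda\Big(\alpha\ln\frac pq\Big).$$

For $\alpha=1$, the integrand equals $p$ where $p\le q$, and $p-k(q,p)$ where $p>q$. Thus $L_1=L$.

We show that every $L_\alpha$ is a lower distance. Let $\ell_{ij}:=p_j\,\lambda(\alpha\ln(p_i/p_j))$ where both densities are positive, and $\ell_{ij}:=0$ elsewhere. With $u_j=\alpha\ln p_j(x)$, the inner sum in Equation (5) equals $\sum_jc_j\ell_{ij}/p_X$. Multiplying by $p_X(x)$ and integrating gives

$$\sum_ic_i\,\mathrm E_i\ln\frac{\sum_jc_j\ell_{ij}}{p_X}\ge0.$$

Therefore

$$I\;\ge\;-\sum_ic_i\,\mathrm E_i\ln\frac{\sum_jc_j\ell_{ij}}{p_i}\;\stackrel{(a)}{\ge}\;-\sum_ic_i\ln\sum_jc_j\int\ell_{ij}\;=\;\hat I_{L_\alpha},$$

where (a) is Jensen's inequality. The expectations are finite, because $\sum_jc_j\ell_{ij}/p_i$ is at least $c_i$ and has mean at most 1.

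Since $\lambda(v)\le e^v$, we have $L_\alpha\ge C_\alpha$ for $0<\alpha<1$, and so

$$\hat H_{C_\alpha}\le\hat H_{L_\alpha}\le H(X). \tag{7}$$

The first inequality is strict whenever two components differ on a positive-measure part of their common support.

### C. Upper Bound

We next show that $A$ is an upper distance. Let $\psi(v):=v-1+e^{-v}$ for $v>0$ and $\psi(v):=0$ otherwise, so that $\kappa(v)=e^{v-\psi(v)}$. Take $u_j=\ln p_j(x)$ and write $v_{ij}:=\ln(p_i/p_j)$. Then

$$\rho_j\,\kappa(v_{ij})=\frac{p_i}{p_X}\,c_j\,e^{-\psi(v_{ij})}.$$

Indices with $p_j(x)=0$ may be restored to the inner sum by setting $\psi(\infty)=\infty$. Multiplying Equation (6) by $p_X(x)$ and integrating gives

$$I\;\le\;-\sum_ic_i\,\mathrm E_i\ln\sum_jc_je^{-\psi(v_{ij})}\;\stackrel{(a)}{\le}\;-\sum_ic_i\ln\sum_jc_je^{-\mathrm E_i\psi(v_{ij})}.$$

In (a) we drop the terms with $\mathrm E_i\psi(v_{ij})=\infty$ and use convexity of the log-sum-exp function.

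The function $p_i\psi(v_{ij})$ equals $k(p_i,p_j)$ where $p_i>p_j$ and vanishes elsewhere. Hence $\mathrm E_i\psi(v_{ij})=A(p_i\|p_j)$, which completes the proof of Equation (4).

By Equation (3),

$$H(X)\le\hat H_A\le\hat H_{\mathrm{KL}}. \tag{8}$$

The second inequality is strict whenever two distinct components have finite KL divergence.

### D. Optimality Among $f$-Divergences

We now show that $A$ and $B$ are the best choices. For any $f$-divergence $F$:

1. **If $F$ is an upper distance, then $\bar F\ge\bar A$ on every pair of densities.** If equality holds on every pair, then $F=A$.
2. **If $F\le1$ and $-\ln(1-F)$ is a lower distance, then $\bar F\le\bar B$ on every pair of densities.** If equality holds on every pair, then $F=B$.

The inequality $\bar F\le\bar B$ also holds under the weaker assumption that $F$ itself is a lower distance.

To prove the inequalities, fix $a>0$ and take $N$ disjoint cells of unit volume. Let $p_i$ equal $a/(N+a-1)$ on cell $i$ and $1/(N+a-1)$ on each other cell, and give the components equal weights. Then $p_X$ is uniform, and for $i\ne j$,

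$$I=\frac{a\ln a}{N+a-1}-\ln\frac{N+a-1}{N},\qquad F(p_i\|p_j)=\frac{\phi(a,1)+\phi(1,a)}{N+a-1}. \tag{9}$$

As $N\to\infty$, this gives

$$NI\to k(a,1),\qquad N\hat I_F\to\phi(a,1)+\phi(1,a).$$

If $F$ is an upper distance, we take $a>1$ and use homogeneity to obtain

$$\phi(s,t)+\phi(t,s)\ge k\big(\max(s,t),\min(s,t)\big).$$

The right side is the integrand of $2\bar A$.

If $F$ is a lower distance, we take $a<1$ and obtain

$$\phi(s,t)+\phi(t,s)\le k\big(\min(s,t),\max(s,t)\big).$$

The right side is the integrand of $2\bar B$. This covers statement 2, because $F\le-\ln(1-F)$. Both inequalities extend to zero arguments by limits.

The uniqueness claims are proved in Appendix C. They imply that the asymmetry of $A$ and $B$ is essential: neither $\bar A$ nor $-\ln(1-\bar B)$ gives a valid bound for all mixtures. Appendix C also shows that the symmetrization cannot be removed from statement 1.

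On a symmetric location family we have $F=\bar F$, so the comparison holds for each pair directly. **For every mixture from such a family, $[\hat H_L,\hat H_A]$ is the narrowest interval that the distances in statements 1 and 2 can give.** In particular, $\hat H_L\ge\hat H_{\mathrm{BD}}$.

### E. Comparison with Arbitrary Distances

Distances that are not built from an $f$-divergence leave only limited room for improvement.

Consider the mixture $p_X=\epsilon p+(1-\epsilon)q$. As $\epsilon\to0$, we have $I/\epsilon\to\mathrm{KL}(p\|q)$, a standard fact [13]. It follows from

$$\epsilon\,\mathrm{KL}(p\|p_X)\le I\le\epsilon\,\mathrm{KL}(p\|q)$$

and lower semicontinuity of KL. Expanding Equation (1) in $\epsilon$ then shows that every upper distance obeys

$$D(p\|q)+1-e^{-D(q\|p)}\ge\mathrm{KL}(p\|q), \tag{10}$$

and that every lower distance obeys the reverse inequality. Thus an upper distance is never below $\mathrm{KL}-1$, and a symmetric one is never below $\mathrm{KL}/2$. Section IV shows that $A$ reaches both limits for Gaussians.

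For the lower bound, take $p,q$ in a symmetric location family. Let $D$ be a lower distance with $D(p\|q)=D(q\|p)$. We show that

$$D(p\|q)\le L(p\|q)+\ln\frac1{\ln2}. \tag{11}$$

With equal weights, $\hat I_D=\ln2-\ln(1+e^{-D})$ and $I=\ln2-H(C|X)$. Hence $e^{-D}\ge H(C|X)$.

On the common support, put $m:=\min(p,q)$ and $v:=|\ln(p/q)|$. Then

$$H(C|X)=\tfrac12\int m\,g(v),\qquad g(v):=e^v\ln(1+e^{-v})+\ln(1+e^v).$$

We have $g(0)=2\ln2$ and $g'(v)=e^v\ln(1+e^{-v})\ge\ln2$ for $v\ge0$. Therefore

$$H(C|X)\ge\ln2\int m\,(1+v/2)=(1-\bar B)\ln2,$$

which proves Equation (11).

Since $\ln(1/\ln2)<0.37$, no symmetric lower distance improves on $\hat H_L$ by more than 0.37 nats on these families. This holds for any weights, dimension and number of components.

### F. Exact Estimation in the "Overlapping" Case

The bounds of [6] become exact when the components form tight, well-separated clusters. By Equations (7) and (8), $\hat H_{L_\alpha}$ (for $\alpha<1$) and $\hat H_A$ inherit this property.

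The new bounds also have vanishing *relative* error in $I$ when all components are close. Suppose that the components share a support, on which $|\ln(p_i/p_j)|\le\delta$. We show that

$$\hat I_L\le I\le\hat I_A\le(1+\delta)\,\hat I_L. \tag{12}$$

Jensen's inequality and $-\ln(1-t)\ge t$ give

$$\hat I_A\le\sum_{i,j}c_ic_jA(p_i\|p_j),\qquad \hat I_L\ge\sum_{i,j}c_ic_jB(p_i\|p_j). \tag{13}$$

Comparing coefficients in

$$k(e^v,1)=\sum_{n\ge2}\frac{(n-1)v^n}{n!},\qquad k(1,e^v)=\sum_{n\ge2}\frac{v^n}{n!}$$

shows that $k(e^v,1)\le(1+v)\,k(1,e^v)$ for $v\ge0$. Hence $A\le(1+\delta)B$, and Equation (12) follows.

For comparison, let $V:=\int p_i\ln^2(p_i/p_j)$. Up to factors $1+O(\delta)$, the quantities $\mathrm{BD}$, $\bar A$ and $\overline{\mathrm{KL}}$ equal $V/8$, $V/4$ and $V/2$. Consequently $\hat I_{\mathrm{BD}}/I\to1/2$ and $\hat I_{\mathrm{KL}}/I\to2$ as $\delta\to0$.

## IV. Gaussian Mixtures

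Let $p$ and $q$ be Gaussians with common covariance $\Sigma$ and means at Mahalanobis distance $r$. Write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

Under $q$, the variable $\ln(p/q)$ is $\mathcal N(-r^2/2,r^2)$. Since $1-B=\int\min(p,q)+\mathrm E_q[\ln(p/q)]_+$, we find

$$1-B=\Big(2-\frac{r^2}{2}\Big)\Phi(-r/2)+r\,\varphi(r/2),\qquad A=\frac{r^2}{2}-B. \tag{14}$$

Differentiating in $r$ gives the simpler forms

$$A=\int_0^r s\,\Phi(s/2)\,ds,\qquad B=\int_0^r s\,\Phi(-s/2)\,ds. \tag{15}$$

Both bounds can therefore be evaluated with $O(N^2)$ operations once the distances are known. They are also differentiable in the means, with

$$\nabla A=\Phi(r/2)\,\nabla\mathrm{KL},\qquad \nabla B=\Phi(-r/2)\,\nabla\mathrm{KL}.$$

Equation (15) gives the following behavior.

| | BD | $L$ | $A$ | KL |
|---|---|---|---|---|
| $r\to0$ | $r^2/8$ | $r^2/4+O(r^3)$ | $r^2/4+O(r^3)$ | $r^2/2$ |
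| $r\to\infty$ | $r^2/8$ | $r^2/8+\ln r+O(1)$ | $r^2/2-1+o(1)$ | $r^2/2$ |

Thus $A$ meets the limits $\mathrm{KL}/2$ and $\mathrm{KL}-1$ imposed by Equation (10), at small and large $r$ respectively.

The gain in the lower bound is unbounded. For $N$ equidistant means with equal weights, $\hat I_D\to D(r)$ as $N\to\infty$. The difference $\hat H_L-\hat H_{\mathrm{BD}}$ then approaches $\ln r+O(1)$.

If all pairwise distances are at most $R$, Equations (13) and (15) also give, in any dimension,

$$\hat I_A\le\frac{\Phi(R/2)}{\Phi(-R/2)}\,\hat I_L.$$

Unequal covariances require a single one-dimensional integral. For $0<\operatorname{Re}z<1$,

$$\int\lambda(v)e^{-zv}\,dv=\frac1{z^2(1-z)}.$$

Fourier inversion and Fubini's theorem then give, for arbitrary densities,

$$1-B(p\|q)=\frac1{2\pi}\int_{-\infty}^{\infty}\frac{\int p^zq^{1-z}}{z^2(1-z)}\,dt,\qquad z=\tfrac12+it. \tag{16}$$

The numerator, taken over the common support, has modulus at most 1. For Gaussians it is the analytic continuation in $\alpha$ of the closed form for $e^{-C_\alpha}$ given in [6]. The value of $A$ follows from Equation (3).

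## V. Estimating Mutual Information

A channel with finitely many inputs is a mixture in which $C$ is the input and $p_i$ is the output density for input $i$. Equation (4) places its mutual information between $\hat I_L$ and $\hat I_A$.

One more use of Jensen's inequality gives

$$I\ge-\ln\sum_{i,j}c_ic_j\int\min(p_i,p_j)\Big(1+\tfrac12\Big|\ln\frac{p_i}{p_j}\Big|\Big). \tag{17}$$

Because $1+v/2\le e^{v/2}$, the integrand is at most $\sqrt{p_ip_j}$. Equation (17) therefore improves the classical cutoff-rate bound $I\ge-\ln\sum_{i,j}c_ic_j\int\sqrt{p_ip_j}$, with no symmetry assumption on the channel.

If the channel input $U$ is itself a finite mixture, the output $X$ is a finite mixture as well. Subtracting $H(X|U)$ from Equation (4) then bounds $I(X;U)$, as in [6].

## VI. Numerical Results

The table evaluates the four bounds on $I$, in nats, for two equally weighted Gaussians with a common covariance. Each entry is $-\ln[(1+e^{-D})/2]$, computed from the closed forms above. The last column is the width of the new interval divided by the width of the old one.

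| $r$ | $\hat I_{\mathrm{BD}}$ | $\hat I_L$ | $\hat I_A$ | $\hat I_{\mathrm{KL}}$ | Width ratio |
|---|---|---|---|---|---|
| 0.5 | 0.0155 | 0.0275 | 0.0348 | 0.0605 | 0.16 |
| 1 | 0.0605 | 0.0971 | 0.1451 | 0.2191 | 0.30 |
| 2 | 0.2191 | 0.2984 | 0.4888 | 0.5662 | 0.55 |
| 4 | 0.5662 | 0.6167 | 0.6923 | 0.6928 | 0.60 |

The relative improvement is largest for overlapping components. At larger separations it comes mainly from the lower bound.

## VII. Discussion

We have identified the optimal $f$-divergences for the pairwise-distance bounds on mixture entropy. One part of the KL divergence gives the upper bound, and the other part gives the lower bound. Together they recover the mutual information to leading order when the components overlap.

The improvement has limits. The upper bound gains at most one nat over the KL bound, and Equation (10) shows that no distance can gain more. For uniform components of equal volume, $A=\mathrm{KL}$ and $L=\mathrm{BD}$, so nothing is gained.

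We have not determined the best distance outside the classes of Section III D, or the best distance for Gaussian mixtures alone. For Gaussians with a common covariance, Equation (10) forces every symmetric upper distance to be at least $-\ln W(e^{1-r^2/2})$, where $W$ is the Lambert function. This function agrees with $A$ to leading order at small $r$, and up to $o(1)$ at large $r$. Whether it always gives an upper bound for these mixtures remains open.

## Appendix A: Proof of the Inequality for $\lambda$

We prove Equation (5). After merging equal values, we may assume that the $u_j$ are distinct. Define

$$h(u):=\sum_j\rho_j\lambda(u-u_j),\qquad G(u):=\sum_{j:\,u_j\le u}\rho_j.$$

Since $\lambda'(v)=\min(e^v,1)$, both $h$ and $h'$ are positive and continuous. Away from the points $u_j$,

$$h''=\sum_{j:\,u_j>u}\rho_je^{u-u_j}=h'-G\ge0.$$

Put $y:=h'/h$ and

$$S:=G\ln h+h'\ln y.$$

To the left of all the points, $G=0$ and $y=1$, so $S=0$. To the right of all the points, $G=h'=1$, so again $S=0$.

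Between consecutive points,

$$S'=Gy+h''\ln y+h''-h'y=h''\,(\ln y+1-y)\le0.$$

At $u_i$, the function $S$ jumps by $\rho_i\ln h(u_i)$. Its total change is zero, so these jumps have a nonnegative sum. This is Equation (5).

## Appendix B: Proof of the Inequality for $\kappa$

We prove Equation (6). Assume that $u_1<\dots<u_n$ and that all $\rho_i$ are positive. We build up the distribution from left to right.

During stage $m$, the weights are $w_i=\rho_i$ for $i<m$, while $w_m$ increases from 0 to $\rho_m$. All sums below run over indices at most $m$. Define

$$t_i:=e^{u_i-u_m}\in(0,1],\qquad M:=\sum_iw_i,\qquad h_i:=\sum_jw_j\,\kappa(u_i-u_j),$$

and

$$\Psi:=M\ln M-\sum_iw_i\ln h_i,\qquad Y:=\sum_i\frac{w_it_i}{h_i},\qquad Z:=-\ln\sum_i\frac{w_i}{M}e^{-t_i}.$$

At the end of stage 1, $\Psi=0$ and $Y=Z=1$. We show that from then on $Y\le Z$ and $\Psi$ does not decrease. At the end of stage $n$ we have $M=1$, and $\Psi\ge0$ is exactly Equation (6).

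*Between stages.* Passing from the end of stage $m-1$ to the start of stage $m$ multiplies each existing $t_i$ by $\theta:=e^{u_{m-1}-u_m}<1$. This leaves $\Psi$ unchanged and multiplies $Y$ by $\theta$. By concavity of $s\mapsto s^\theta$, the new value of $Z$ is at least $\theta$ times the old one. Thus $Y\le Z$ is preserved.

*Within a stage.* Let a dot denote the derivative with respect to $w_m$. The definition of $\kappa$ gives

$$\kappa(u_i-u_m)=t_i,\qquad \kappa(u_m-u_j)=e^{1-t_j}.$$

Hence $\dot h_i=t_i$ and $h_m=Me^{\xi}$, where $\xi:=1-Z\ge0$. Differentiating,

$$\dot\Psi=\ln M+1-\ln h_m-Y=Z-Y,$$

$$\dot Z=\frac1M-\frac1{h_m}=\frac{1-e^{-\xi}}{M},$$

$$\dot Y=\frac1{h_m}-\sum_i\frac{w_it_i^2}{h_i^2}\;\stackrel{(a)}{\le}\;\frac{e^{-\xi}-Y^2}{M},$$

where (a) is the Cauchy–Schwarz inequality.

For $\xi\ge0$ we have $e^{-\xi}\le1-\xi+\xi^2/2$, which is the same as $1-2e^{-\xi}\ge-Z^2$. Therefore

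$$\dot Z-\dot Y\ge\frac{Y^2-Z^2}{M}=-\frac{Y+Z}{M}\,(Z-Y).$$

The coefficient $(Y+Z)/M$ is continuous throughout the stage. By Grönwall's inequality, $Z-Y$ remains nonnegative. Hence $\dot\Psi\ge0$, as required.

## Appendix C: The Optimal $f$-Divergences Are Unique

We prove the equality cases of Section III D. Take two cells of unit volume. Let $q$ give them masses $(\theta,1-\theta)$, and let $p$ give them masses $(a\theta,1-a\theta)$. We fix $a>0$ and let $\theta\to0$. The density ratio on the second cell is $b=1+O(\theta)$, and $k(b,1)-k(1,b)=O(\theta^3)$.

*Upper bound.* Suppose that $F$ is an upper distance and $\bar F=\bar A$. Evaluating both sides on the pairs in Equation (9) gives

$$\phi(s,t)+\phi(t,s)=k\big(\max(s,t),\min(s,t)\big). \tag{18}$$

For $a>1$, it follows that

$$F(p\|q)+F(q\|p)=\theta k(a,1)+(1-\theta)k(1,b)=\mathrm{KL}(p\|q)+O(\theta^3). \tag{19}$$

Both terms on the left are nonnegative, so each is $O(\theta)$. Substituting into Equation (10) and expanding the exponential gives

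$$\tfrac12F(q\|p)^2\le O(\theta^3).$$

But $F(q\|p)\ge\theta\,\phi(1,a)$, so $\phi(1,a)=0$ for every $a>1$. Together with Equation (18), this gives $F=A$.

*Lower bound.* Suppose that $-\ln(1-F)$ is a lower distance and $\bar F=\bar B$. Now Equation (18) holds with max and min exchanged, and Equation (19) holds for $a<1$. The reverse of Equation (10) reads

$$-\ln\big(1-F(p\|q)\big)+F(q\|p)\le\mathrm{KL}(p\|q).$$

It follows that $\tfrac12F(p\|q)^2\le O(\theta^3)$. Since $F(p\|q)\ge\theta\,\phi(a,1)$, we obtain $\phi(a,1)=0$ for every $a<1$. This gives $F=B$.

*No upper $f$-divergence is least on every ordered pair.* The function $\kappa_0(v):=1+\tanh(v/2)$ satisfies $\kappa_0(v)+\kappa_0(-v)=2$. By Jensen's inequality, it therefore obeys Equation (6). The argument of Section III C, with $\psi(v)=\ln[(1+e^v)/2]$, shows that

$$F_0(p\|q):=\int p\ln\frac{p+q}{2q}$$

is an upper distance. It is also an $f$-divergence. On the two-cell pair with $a=3$ and small $\theta$,

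$$F_0(p\|q)=(3\ln2-1)\theta+O(\theta^2)<(3\ln3-2)\theta=A(p\|q).$$

A least upper $f$-divergence would lie below $A$, and so would equal $A$ by statement 1. This example rules that out.
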